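# OPTIMAL SIMULATED ANNEALING OF A HIERARCHICAL SPIN GLASS: ROUGH ESTIMATES AND EXPONENTIAL SCHEDULES

Claude

*Autonomous unpublished manuscript*

The finite time theory of simulated annealing identifies the best possible performance on a fixed energy landscape. We solve the corresponding problem for a spin glass whose number $n$ of spins tends to infinity, at *every exponential horizon* $T=e^{cn}$.

The energy is Derrida's generalized random energy model with $k$ equal blocks. The variances $a_j$ decrease strictly, and $(a_j+\dots+a_k)/a_j$ is nonincreasing (which is automatic for two levels). The algorithm is the single spin flip Metropolis chain, started from the uniform law. We give a *closed formula for the lowest limiting energy per spin of the final state*. The optimum is taken over all deterministic schedules whose inverse temperature has size and total variation $e^{o(n)}$, so reheating is allowed.

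*One exponential schedule*, depending only on $n$ and $T$, attains this optimum. With at least two levels, and at horizons too short to reach the ground state energy, every constant temperature misses it by a positive amount.

**Contents**

Introduction
1. Earlier work
2. A large volume point of view on the finite time problem
3. The model
4. Rough estimates
5. Reduction to piecewise constant schedules
6. An upper bound for the depth
7. Optimality of the exponential schedule
8. Constant temperatures and schedules independent of the horizon

Conclusion

**Introduction.** Simulated annealing is meant for problems with exponentially many states. Catoni's theory of optimal schedules [4] concerns a fixed state space and a horizon tending to infinity. Its constants depend on the state space, so it gives no information when the horizon is only a power of the number of states.

At that scale the number of valleys matters as much as their depth. The algorithm must leave exponentially many shallow valleys to find a deep one, and each of them contains valleys of its own. We ask how low the energy can be brought in a given time, and by which schedule. We answer both questions for the standard hierarchical model of a spin glass.

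**1. Earlier work.** On a fixed landscape, Hajek [11] characterized the convergent schedules. Catoni [4] showed that the best failure probability of a monotone schedule is a power of the horizon, governed by the *difficulty* of the landscape. He also showed that exponential schedules tuned to the horizon reach the right exponent. Trouvé [18] and Cot and Catoni [6] extended this theory.

For large systems there are three relevant lines of work.

1. Functional inequalities can show that annealing stays near equilibrium; see [12, 13] for recent results. Entropy production gives information on chains which have not mixed [14]. These methods give guarantees for particular schedules.

2. For the random energy model, the spectral gap of the Metropolis chain was found in [9], and aging was proved in [5, 10]. For the generalized model (GREM) of [7], Nascimento and Fontes [16] bounded the Metropolis spectral gap. Fontes and Gayrard [8] proved aging for a two level random hopping dynamics. The temperature is constant in all these works.

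3. In physics, level by level freezing was described through trap models on trees [2, 17]. The effect of the schedule on mean field glasses is discussed in [15].

We know of no earlier determination of the optimum over schedules for the GREM with several levels. Some of our tools are borrowed. Paths which avoid atypical sites appear in [9], and our use of entropy production is that of [14]. The comparison of quenched and averaged probabilities through several walkers follows the idea of [1].

**2. A large volume point of view on the finite time problem.** Let $a_j$ be the variance carried by level $j$, and put $A_j=a_j+\dots+a_k$, with $A_{k+1}=0$. We assume throughout that

$$a_1>\dots>a_k>0,\qquad A_1=1,\qquad j\mapsto A_j/a_j\ \text{ is nonincreasing}.\tag{1}$$

Geometric profiles satisfy (1), as does $a_j\propto k+1-j$. Put $s=(\ln 2)/k$ and

$$\beta_j^*=\sqrt{2s/a_j},\qquad d_j=\tfrac12(a_j+A_j),\qquad \bar\beta_j=\min\Big\{\beta_j^*,\sqrt{c/d_j}\Big\}.\tag{2}$$

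The sequence $d_j$ decreases strictly, while $\beta_j^*$ and $\bar\beta_j$ increase strictly.

Call minus the energy per spin the *depth* of a state. For the schedules admitted in Section 3, the optimal depth of the final state at horizon $T=e^{cn}$ is

$$D^*(c)=\sum_{j=1}^k a_j\bar\beta_j .\tag{3}$$

Theorem 6.1 says that no such schedule exceeds (3). Theorem 7.1 says that (3) is reached by the exponential schedule

$$\beta(t)=n^{\,2t/T-1},\qquad 0\le t\le T.\tag{4}$$

The number $d_j$ plays the role of a difficulty of level $j$, for the following heuristic reason. In equilibrium at a small inverse temperature $b$, a typical valley of level $j$ has a barrier factor $e^{na_jb^2}$. The barrier can be crossed only when the system has left all its subvalleys, and this happens during a fraction $e^{-nA_{j+1}b^2/2}$ of the time. The valley therefore lives for a time $e^{nd_jb^2}$, and level $j$ freezes when this equals $T$.

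Level $j$ reaches its static limit $a_j\beta_j^*$ when $c$ is at least

$$c_j=d_j\beta_j^{*2}=s(1+A_j/a_j).\tag{5}$$

By (1), $c_1\ge\dots\ge c_k=2s$. The limiting depth of the ground state is $\sum_j a_j\beta_j^*$ [3]. Hence the ground state energy per spin is attainable exactly when $c\ge c_1=s(1+1/a_1)$. For $a_j\propto k+1-j$, this is the horizon $2^{n(k+3)/(2k)}$.

The main task is the upper bound. The chain makes exponentially many excursions, while our estimates each lose a factor $e^{o(n)}$. We avoid multiplying these losses by looking only at the *last renewal* on each level. The optimality of (4) then follows from the upper bound and an entropy balance.

**3. The model.** Fix $k$, the $a_j$ and $c>0$. Let $n=km$, $N=2^m=e^{ns}$ and $T=e^{cn}$. A state $x\in E=\{0,1\}^n$ consists of $k$ blocks of $m$ spins. A *node of level $j$* is a value of the first $j$ blocks. The root has level $0$, and $[u]$ is the set of states with prefix $u$.

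Nodes $v$ of level $j\ge1$ carry independent centered Gaussian variables $\xi(v)$ of variance $a_j/n$. Write $\xi_j(x)$ for the variable at the level $j$ node of $x$, and put

$$D=\xi_1+\dots+\xi_k,\qquad U=-nD,\qquad I_j(z)=z^2/(2a_j).$$

The chain $X_t$ runs in continuous time from the uniform law. It jumps from $x$ to each Hamming neighbor $y$ at rate $\exp(-\beta(t)(U(y)-U(x))^+)$. A schedule $\beta\ge0$ is *admissible* if it is deterministic and right continuous, with supremum and total variation $e^{o(n)}$. It may depend on $n$, $c$ and the $a_j$. The symbols $\mathbf P$ and $\mathbf E$ refer jointly to the disorder and the chain.

We write $f\lesssim g$ for $f\le e^{o(n)}g$. An event is *negligible* if its probability is $O(e^{-Cn})$ for every $C$. Both notions are uniform in nodes, starting points and times. A union of $e^{O(n)}$ negligible events is negligible.

For $b,\tau\ge0$, define nonnegative numbers $\lambda_l=\lambda_l(b,\tau)$ and $e_l=e_l(b,\tau)$ by

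$$I_l(e_l)=\min\{a_lb^2/2,\ s,\ \lambda_l\},\qquad \lambda_{l+1}=\lambda_l+be_l-I_l(e_l),\qquad \lambda_{k+1}=\tau.\tag{6}$$

Each map $\lambda_l\mapsto\lambda_{l+1}$ is an increasing homeomorphism of $[0,\infty)$. So the solution exists, is unique and is nondecreasing in $\tau$. One should think of $e^{n\lambda_l}$ as the number of attempts made on level $l$ in time $e^{n\tau}$, and of $e_l$ as the depth retained. Note that $be_l-I_l(e_l)\ge I_l(e_l)$.

LEMMA 3.1. *With $\beta'=e_j/a_j$,*

$$\tau\ge a_jb\beta'+\tfrac12A_{j+1}\beta'^2\ge d_j\beta'^2.$$

*In particular, $e_j(b,\tau)\le a_j\bar\beta_j$ for all $b$ and all $\tau\le c$.*

PROOF. We have $\lambda_{j+1}\ge be_j$ and $\beta'\le b\wedge\beta_j^*$. For $l>j$, each of the three terms in the minimum in (6) is at least $a_l\beta'^2/2$. Hence so is $\lambda_{l+1}-\lambda_l$. □

**4. Rough estimates.** Put

$$\varepsilon_n=1/\ln n,\qquad B=\ln\ln n,\qquad q=\lfloor\ln^3n\rfloor,\qquad \rho=(2q+2)^k.$$

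A node is *flat* if $|\xi(v)|\le\varepsilon_n$. A *cell* is an interval $[i\varepsilon_n,(i+1)\varepsilon_n)$ meeting $[-\ln n,\ln n]$. Let $\mathcal G$ be the event that the following hold.

(G1) $|\xi(v)|\le\ln n$ for all $v$.

(G2) On each level, every Hamming ball of radius $\rho$ contains at most $q$ nodes which are not flat.

(G3) Take any node $u$, and prescribe one cell, of probability $p_l$, for each level $l$ below it. Let $\mathcal N_l$ count the level $l$ descendants of $u$ whose lineage follows these cells, starting from $\mathcal N=1$ at $u$. Then

$$\tfrac12Np_l\,\mathcal N_{l-1}-n^2\le\mathcal N_l\le2Np_l\,\mathcal N_{l-1}+n^2.$$

The complement of $\mathcal G$ is negligible. For (G2), a union bound gives $k2^n\big(2(n+1)^\rho e^{-n\varepsilon_n^2/2}\big)^{q+1}$. For (G1) and (G3), use Gaussian and binomial tails. Statements about a fixed disorder are made on $\mathcal G$.

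*Floors.* Let $F_j$ be the set of states whose nodes of levels $j,\dots,k$ are all flat, with $F_{k+1}=E$. The *floor* of a node $u$ of level $j-1$ is $F_u=F_j\cap[u]$. Write $g_u$ for the unweighted mean of a function $g$ on $F_u$.

LEMMA 4.1. (a) *Every level $j$ node visited by a path is within distance $\rho$ of the level $j$ node of the first point of the path, or of that of a point of $F_j$ on the path.*

(b) *Let $u$ have level $j-1<k$. There is a map $\phi:[u]\to F_u$ which fixes $F_u$ and changes at most one spin. Moreover, for an absolute constant $C$,*

$$\sum_{x\in F_u}(g(x)-g_u)^2\le n^C\sum_{\text{edges }xy\subset F_u}(g(x)-g(y))^2.\tag{7}$$

PROOF. (a) Follow the path backward from the visit, and suppose its level $j$ node reaches distance $\rho$. By (G2), at most $q$ of the radii $0,\dots,\rho$ carry a node which is not flat. So the path crosses a flat annulus of width $\rho/(2q+2)$.

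Along this crossing, the level $j+1$ node also moves by at least $\rho/(2q+2)$. Repeating the argument down to level $k$ gives a point of $F_j$ inside the original ball.

(b) Fix $x\in[u]$. By (G2), the points of $[u]\setminus F_u$ within distance $3$ of $x$ have at most $kq$ different values of block $j$. Some flip in that block therefore takes $x$ into $F_u$. This defines $\phi$ outside $F_u$.

For neighbors $x,y\in[u]$, the same count gives one flip in block $j$ which translates the whole path $\phi(x),x,y,\phi(y)$ into $F_u$. Thus $\phi(x)$ and $\phi(y)$ are joined in $F_u$ by at most five edges. Each edge is used by polynomially many pairs. Now apply the Poincaré inequality of the cube $[u]$ to $g\circ\phi$. □

*Occupation times.* An inverse temperature $b$ is *warm* if $b\le B$, and *cold* otherwise. Up to Lemma 4.6, $b$ is constant and warm, and the estimates are uniform in $b$. Put

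$$w=e^{bnD},\qquad \|g\|_S^2=\sum_Swg^2,\qquad \mathcal E(g)=\sum_{\text{edges }xy}(w(x)\wedge w(y))(g(x)-g(y))^2 .$$

Let $\mathcal E_u$ be the part of this sum inside $[u]$. For $u$ of level $j$, put $w_u=e^{bn(\xi_1+\dots+\xi_j)}$ and $M_u=w_u|[u]|$. For a child $v$ of $u$, put

$$C_v=(w_u\wedge w_v)\,|[v]|,\qquad Z_S(v)=w(S\cap[v])/C_v .$$

We call $Z(v)=Z_E(v)$ the *lifetime* of $v$. It depends only on $\xi(v)$ and the variables below $v$.

LEMMA 4.2. *For a child $v$ of $u$, a set $S\subset[u]$ and $0\le\tau\le c$,*

$$\|g\|^2_{F_v}\lesssim e^{bn\xi(v)^+}\big(\mathcal E(g)+N^{-1}\|g\|^2_{F_u}\big),\tag{8}$$

$$\|g\|_S^2\lesssim \max_{v'\text{ below }u}Z_S(v')\,\mathcal E_u(g)+\frac{w(S)}{M_u}\|g\|_{F_u}^2,\tag{9}$$

$$\|g\|^2_{F_j}\lesssim e^{n\lambda_j(b,\tau)}\big(\mathcal E(g)+e^{-n\tau}\|g\|_E^2\big).\tag{10}$$

PROOF. On $F_u$ we have $w=w_ue^{o(n)}$, and $|F_u|\ge|[u]|/(n+1)$. Hence $M_ug_u^2\lesssim\|g\|_{F_u}^2$, and (7) gives $\|g-g_u\|^2_{F_u}\lesssim\mathcal E_u(g)$.

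Put $\delta_v=g_v-g_u$. Then

$$|F_v|\,\delta_v^2\le2\sum_{x\in F_v}(g(x)-g(\phi x))^2+2\sum_{x\in F_v}(g(\phi x)-g_u)^2.$$

The edge from $x$ to $\phi x$ has conductance $(w_u\wedge w_v)e^{o(n)}$, and $\phi$ is at most $(n+1)$-to-one. Summing over children, and then over descendants, gives

$$\sum_{v\text{ below }u}C_v\delta_v^2\lesssim\mathcal E_u(g).\tag{11}$$

Since $M_v=e^{bn\xi(v)^+}C_v=e^{bn\xi(v)}M_u/N$, this proves (8).

For $x\in[u]$, the difference $g(x)-g_u$ is the sum of the $\delta_v$ along the lineage of $x$. Squaring and summing over $S$ proves (9).

For (10), start from $u$ of level $j-1$ and choose a random lineage $v_j,\dots,v_k=x$. Here $v_l$ is uniform among the children whose value lies in the cell of $(e_l-\sqrt{\varepsilon_n})^+$. By (G3), there are $e^{n(s-I_l(e_l))+o(n)}$ choices. Using (6), we get

$$\frac{M_uP(v_l=v)}{C_v}\lesssim e^{n(I_l(e_l)-\lambda_l+\lambda_j)}\le e^{n\lambda_j},\qquad \frac{M_uP(v_k=x)}{w(x)}\lesssim e^{n(\lambda_j-\tau)}.$$

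Average the inequality $g_u^2\le(k+1)\big(g(x)^2+\sum_l\delta_{v_l}^2\big)$, apply (11), and sum over $u$. □

Let $\ell(S)$ be the time spent in $S$ up to time $t$.

LEMMA 4.3. *From any starting point, outside a negligible event, the following hold for all $t\le T$:*

$$\ell(F_v)\lesssim e^{bn\xi(v)^+}\big(1+\ell(F_u)/N\big)\quad\text{for every child }v\text{ of every }u,\tag{12}$$

$$\ell(S)\lesssim Z\,(1+\ell(F_j)),\tag{13}$$

$$\ell(F_j)\lesssim e^{n\lambda_j(b,\tau)}\quad\text{if }t\le e^{n\tau}.\tag{14}$$

*In (13), $Z\ge1$, and $S$ is any given set such that all nodes of level at least $j$ meeting $S$ have lifetime at most $Z$. In (14), $\tau\le c$ is given.*

PROOF. Suppose $\|g\|_S^2\le\alpha\mathcal E(g)+\alpha'\|g\|^2_{S'}$ for all $g$. If $L$ is the generator, then $L+(1_S-\alpha'1_{S'})/\alpha\le0$ on $L^2(w)$. The Gibbs measure gives mass at least $e^{-n^2}$ to each state. The Feynman–Kac formula therefore gives

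$$E_x\exp\big((\ell(S)-\alpha'\ell(S'))/\alpha\big)\le e^{n^2}.$$

Apply Markov's inequality at integer times. Outside a negligible event, $\ell(S)\le1+2n^2\alpha+\alpha'\ell(S')$ for all $t\le T$.

Use this with (8), with (9) summed over the nodes of level $j-1$, and with (10). In the second case $w(S\cap[u])\le ZM_u$, because the $C_v$ of the children of $u$ sum to at most $M_u$. □

Jumps occur at rate at most $n$. So, outside a negligible event, no unit of time spent on a floor contains more than $n^2$ jumps. We shall use this to bound the number of floor points visited.

*Lifetimes.* Call a node of level $j$ *$\gamma$-regular* if every descendant, of any level $i>j$, satisfies

$$\sum_{l=j+1}^iI_l(\xi_l)\le(i-j)s+\gamma.\tag{15}$$

By a union bound, a node fails to be regular with probability $\lesssim e^{-\gamma n}$. This event is independent of the value of the node itself.

LEMMA 4.4. *Fix $j$ and $b_0<\beta_j^*$. Let $b\le b_0$, let $v$ have level $h\ge j$, and let $n$ be large.*

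(a) *If $\eta$ is a small enough constant and $|\xi_l-a_lb|\le\eta$ on $S$ for all $l\ge h$, then $Z_S(v)\lesssim e^{n(d_jb^2+b\eta)}$.*

(b) *There are $\gamma_0,\delta_0>0$ such that $Z(v)\le e^{n(s+A_jb^2/2-2\delta_0)}$ whenever the level $j-1$ ancestor of $v$ is $\gamma_0$-regular.*

(c) *Given $\gamma>0$, for all small $\delta>0$ and all $\tau\in[d_jb^2+\gamma,c]$,*

$$\mathbf P\big(Z(v)\ge e^{n(\tau-\delta)}\big)\le e^{-n(\tau-A_hb^2/2+2\delta)}.$$

PROOF. By (G3), the number of states below $v$ with cells at a bounded profile $(z_l)_{l>h}$ is

$$\lesssim\max_{h\le i\le k}\exp\Big(n\sum_{l>i}(s-I_l(z_l))\Big).$$

(a) For small $\eta$, all the $I_l(z_l)$ are less than $s$, so the maximum is at $i=h$. Now use $bz-I_l(z)\le a_lb^2/2$ and $d_h\le d_j$.

(b) For some $i\ge h$ and some profile which occurs,

$$n^{-1}\ln Z(v)\le b\sum_{l=h}^i|z_l|-(i-h)s+\tfrac12A_{i+1}b^2+o(1).$$

Put $p=i-j+1$, $p'=i-h+1$, $\alpha=a_j+\dots+a_i$ and $\alpha'=a_h+\dots+a_i$. Regularity and the Cauchy–Schwarz inequality bound the sum by $\sqrt{2\alpha'(ps+\gamma_0)}+o(1)$. Since the $a_l$ decrease,

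$$b\sqrt{2\alpha'ps}\le b\sqrt{2\alpha p's}\le\tfrac12\alpha b^2+p's .$$

The first inequality is strict if $h>j$ and $b>0$. The second is strict if $b=0$. It is also strict if $h=j$, because then $\alpha b^2/2<ps$. Compactness in $b$ gives the claim for small $\gamma_0$.

(c) Let $S$ be the largest set allowed in (a), with $b_0\eta\le\gamma/2$. For $\delta<\gamma/2$, we have $Z_S(v)\le e^{n(\tau-\delta)}/2$ on $\mathcal G$. A Gaussian integral gives $\mathbf EZ_{E\setminus S}(v)\lesssim e^{n(A_hb^2/2-\eta^2/4)}$. Apply Markov's inequality, with $3\delta<\eta^2/4$. □

*Renewals.* We need the position of the chain to be spread out jointly with the time at which it is observed. The following fact will separate the two.

LEMMA 4.5. *Let $R\ge1$. Let $h$ be entire, nonnegative on $(0,\infty)$, and bounded by $e^R$ on the sector $|\arg t|\le\pi/3$. Put $\bar h(t)=t^{-1}\int_{t/2}^{3t/2}h+e^{-R}$. Then*

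$$h(t)\le CR^6\bar h(t),\qquad t^2h'(t)^2\le CR^6h(t)\bar h(t).$$

PROOF. The sector contains the disc of radius $t\sqrt3/2$ about $t$. So a Taylor polynomial of degree $O(R)$ approximates $h$ and $t^2h''$ within $e^{-R}$ on $[t/2,3t/2]$.

Apply A. A. Markov's inequality to a primitive of this polynomial, and then twice more. It bounds $h$ and $t^2|h''|$ on that interval by $M=CR^6\bar h(t)$. For the second claim, use Taylor's formula and $h\ge0$ at the points $t\pm(t/2)\sqrt{h(t)/M}$. □

Choose $K=e^{o(n)}\ge1$ such that $\|g-g_u\|^2_{F_u}\le K\mathcal E(g)$ for all $u$ and all warm $b$. A *stage* is a time interval of constant temperature. During warm stages, give each node $u$ of level less than $k$ a Poisson clock which rings at rate $1/K$ while $X_t\in F_u$. A ring is a *renewal* if the same clock has already rung at least $r=n^2$ times in the current stage.

LEMMA 4.6. *In a warm stage, the intensity of renewals of $u$ at time $t$ and position $y$ is $\lesssim\nu_u(t)/|[u]|$. For every interval $W$ in the stage of length at most $e^{n\tau}\le T$, the functions $\nu_u$ satisfy*

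$$\sum_{\operatorname{level}(u)<j}\int_W\nu_u\lesssim e^{n\lambda_j(b,\tau)}.$$

PROOF. Let $\hat L$ generate the chain watched on $F_u$. Its Dirichlet form is the minimum of $\mathcal E$ over extensions, so its spectral gap is at least $1/K$. The positions at successive rings have kernel $(1-K\hat L)^{-1}$, whose nontrivial eigenvalues lie in $[0,1/2]$. Thus, from $x\in F_u$, the $r$th ring is at $y$ with probability $\lesssim1/|[u]|$.

Let $h(t)$ be the density in time of that event. It is $K^{-1}$ times the coefficient of $z^{r-1}$ in

$$\exp\big(t(L-(1-z)K^{-1}1_{F_u})\big)(x,y).$$

For $|z|=1/2$ we have $|\arg(1-z)|\le\pi/6$. The exponential is then a contraction of $L^2(w)$ when $|\arg t|\le\pi/3$. Hence Lemma 4.5 applies with $R=n^3$. Also $h(t)\le1/(r-1)!$ for $t\le1$. Together these give

$$h(t)\lesssim\frac1{(1+t)\,|[u]|},\qquad t\le T.$$

Every renewal is the $r$th successor of a ring in the same stage. We may therefore take $\nu_u(t)=\int P(X_{t'}\in F_u)(1+t-t')^{-1}dt'$, where $t'\le t$ ranges over the stage. The floors concerned lie in $F_j$, and each state belongs to at most $k$ of them. Fubini's theorem and (14) finish the proof. □

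*Cold stages.* At very low temperature the chain hardly moves.

LEMMA 4.7. (a) *Under a nondecreasing schedule with $\beta\ge b$, the depth falls $\delta$ below its initial value before time $T$ with probability at most $n2^nTe^{-b\delta n}$.*

(b) *In a cold stage the chain visits $e^{o(n)}$ states, outside a $\mathbf P$-negligible event.*

PROOF. (a) Start from $x$, and kill the chain on $\{D\le d\}$, where $d=D(x)-\delta$. The reversible weights $e^{\beta(t)n(D-d)}$ increase with $t$ on $\{D>d\}$. By the maximum principle, the density of the killed law with respect to these weights stays below $e^{-b\delta n}$. Each edge into $\{D\le d\}$ has conductance at most one.

(b) By a union bound, we may fix the starting point. Put $\delta=B^{-1/2}$, and apply (a) at the first visit to each state. Outside a negligible event, $D$ stays within $\delta$ of its running maximum.

Fix $d\in\delta\mathbb Z$, and consider the period during which this maximum lies in $[d,d+\delta)$. Call a state eligible if $D-\xi_k\ge d-2\delta$. The points of $F_k$ visited during the period are eligible.

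Realize the chain by proposals, and reveal $\xi_k(y)$ when $y$ is first proposed. A new eligible state has $\xi_k\ge3\delta$ with probability $p=e^{-o(n)}$. In that case it is accepted, and the period is over. So at most $1+n^2/p$ points of $F_k$ are visited in the period, outside a negligible event. Conclude by Lemma 4.1(a), since (G1) leaves only $O(\delta^{-1}\ln n)$ periods. □

**5. Reduction to piecewise constant schedules.** A *staircase* is a schedule with $e^{o(n)}$ stages. A step by step comparison of two schedules is useless over an exponential time. Reversibility gives a much better one.

PROPOSITION 5.1. *An admissible schedule on $[0,t_*]$, $t_*\le T$, can be replaced by a deterministic staircase so that, on $\mathcal G$, the law of $X_{t_*}$ changes by $o(1)$ in total variation. Each stage uses the value of $\beta$ at its left end. One endpoint of a stage may be prescribed.*

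PROOF. Let $V=e^{o(n)}$ bound the size and variation of $\beta$. Put $R=(2+V)n^3$ and $\delta=R^{-10}$. Cut time into at most $V/\delta+2$ half-open intervals, on each of which the variation is at most $\delta$.

Consider one interval, with its origin moved to $0$, and start both chains at the same point. By approximation, assume that $\beta$ is smooth on it. Let $w_t,c_t$ be the true weights and conductances, and $w,c$ their values at $0$. Their relative differences are $O(\eta)$, where $\eta=\delta n^2$. Write the true law as $w_tf$, and the law at constant temperature as $\mu_t=wg$.

Dissipation of relative entropy gives $\int\mathcal E(\sqrt g)\,dt\le R$. Put $\mathcal I_t=\sum\dot\mu_t^2/\mu_t$. Lemma 4.5, applied to each $\mu_t(y)$, gives $\mathcal I_t\le CR^6/t^2$. Also $\mathcal I_t\le n/t$, which is the Fisher information of the Poisson number of proposals. Hence $\int_0^T\sqrt{\mathcal I_t}\,dt\le CnR^3$.

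Put

$$\sigma=f+g,\qquad h=(f-g)/\sigma,\qquad H=\sum w_t\sigma h^2 .$$

If $\mathcal A_t$ is the positive graph Laplacian with conductances $c_t$, then $\partial_t(w_tf)=-\mathcal A_tf$ and

$$\partial_t(w_tg)=-\mathcal A_tg+(\mathcal A_t-\mathcal A_0)g+(w_t/w-1)\dot\mu_t+\dot w_tg.$$

The derivatives of $H$ with respect to $w_tf$ and $w_tg$ are $2h-h^2$ and $-2h-h^2$. The terms $-\mathcal A_tf$ and $-\mathcal A_tg$ contribute to $\dot H$ exactly

$$-\sum_{xy}c_t(x,y)\,(\sigma(x)+\sigma(y))\,(h(x)-h(y))^2.$$

The term $(\mathcal A_t-\mathcal A_0)g$ contributes at most $C\eta\sum c\,|\nabla g||\nabla h|$. This is absorbed by the previous sum at the price $C\eta^2\mathcal E(\sqrt g)$. The Cauchy–Schwarz inequality handles the last two terms, and we obtain

$$\dot H\le C\eta^2\mathcal E(\sqrt g)+C\big(\eta\sqrt{\mathcal I_t}+n^2|\dot\beta|\big)\sqrt H .$$

Since $H(0)=0$, it follows that $\sup H\le C\delta^2R^8$.

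So on each interval, from every starting point, the two transition laws have Hellinger affinity at least $1-C\delta^2R^8$. These lower bounds multiply along the intervals, and $(V/\delta+2)\delta^2R^8\to0$. □

**6. An upper bound for the depth.**

THEOREM 6.1. *Assume (1). For every admissible schedule, all deterministic times $t_*=t_*(n)\le T$, all $i\le k$ and all $\varepsilon>0$,*

$$\mathbf P\Big(\sum_{j\le i}\xi_j(X_{t_*})>\sum_{j\le i}a_j\bar\beta_j+\varepsilon\Big)\to0.$$

*In particular, $D(X_T)\le D^*(c)+o(1)$ in probability.*

We prove a more precise statement, which will be used again in Section 8.

PROPOSITION 6.2. *Let $0\le J\le k$, and fix numbers $0\le z_j<a_j\beta_j^*$ for $j\le J$. Consider a staircase on $[0,t_*]$, $t_*\le T$. Suppose that $e_j(b,\tau)\le z_j$ for $j\le J$ whenever a stage of inverse temperature $b$ has length at least $e^{n\tau}$. Then for all $\varepsilon,\gamma>0$, with probability tending to one, $\xi_j(X_{t_*})\le z_j+\varepsilon$ for $j\le J$, and the level $J$ node of $X_{t_*}$ is $\gamma$-regular.*

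Regularity has to be part of the induction. Among exponentially many valleys, some contain abnormally deep subvalleys, and we must show that no schedule selects them.

PROOF. Apply Lemma 4.4(b) with $b_0=z_j/a_j$ for each $j\le J$. Decreasing the constants, we may assume that $\gamma\le\gamma_0$, $\gamma\le I_j(\varepsilon)$ and $\delta_0<s-I_j(z_j)$ for all these $j$.

A node of level $j$ is *bad* if its value exceeds $z_j+\varepsilon$ or it is not $\gamma$-regular. A node is *seen* when it is a prefix of the current state or of one of its neighbors. The path depends only on the values seen. Hence, when a node is first seen, its value and its subtree are independent of the past.

Let $\sigma_j$ be the time of the last renewal of a node of level less than $j$, or $0$ if there is none. Then $\sigma_j\ge\sigma_{j-1}$. We prove by induction on $j\le J$ that, with probability tending to one, no bad node of level $j$ is visited during $[\sigma_j,t_*]$. The root is regular with probability tending to one. So in the induction step we may assume that all level $j-1$ nodes visited after $\sigma_j$ are regular.

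STEP 1. *Little is explored after $\sigma_j$.* After $\sigma_j$, each clock of level less than $j$ rings at most $r$ times per stage. Outside a negligible event, no clock runs for a time $n^2K$ without ringing. So in warm stages the chain spends time $e^{o(n)}$ on each of the corresponding floors, and visits $e^{o(n)}$ of its points.

Cold stages add $e^{o(n)}$ points, by Lemma 4.7(b). If $n_i$ counts the level $i$ nodes visited after $\sigma_j$, Lemma 4.1(a) now gives $n_i\lesssim n_{i-1}$ for $i\le j$.

Thus there is a deterministic $K_1=e^{o(n)}$ with the following property, outside a negligible event. After $\sigma_j$, at most $K_1$ nodes of level $j$ are seen, and the time spent on $F_j$ in warm stages is at most $K_1$. The case $\sigma_j=0$ is settled, because the first $K_1$ nodes seen include a bad one with probability $\lesssim e^{-\gamma n}$.

STEP 2. *Windows.* Divide each warm stage into $O(n)$ windows according to the time remaining in it. In a window with parameter $\tau$, this time lies in $[e^{n\tau},2e^{n\tau})$. The last unit of time forms one more window, with $\tau=0$. There are $e^{o(n)}$ windows in all. Fix one, and write $\lambda=\lambda_j(b,\tau)$.

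Since $I_j(e_j)<s$, the recursion (6) shows that

$$\lambda>I_j(e_j)\quad\Longrightarrow\quad b\le z_j/a_j,\ \ e_l=a_lb,\ \ \lambda_l=\tau-\tfrac12A_lb^2\quad(l\ge j).\tag{16}$$

Suppose first that $\lambda\ge s-\delta_0$. By (16) and Lemma 4.4(b), all lifetimes below regular nodes of level $j-1$ are at most $e^{n(\tau-\delta_0)}$. By (13), it is negligible that the chain stays below such nodes for time $e^{n\tau}$ with $\ell(F_j)\le K_1$. The expected number of renewals is at most $kT$, so these windows can be discarded.

From now on, $\lambda<s-\delta_0$. For $t$ in the window and $u$ of level less than $j$, start a walker at time $t$ from the uniform law on $[u]$. Kill it just before it would see more than $K_1$ nodes of level $j$. Let $\Phi$ be the event that it

- reaches the end of the current stage with $\ell(F_j)\le K_1$, and
- sees a bad node of level $j$ at some time up to $t_*$.

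Let $Q(u,t)$ be the probability of $\Phi$ given the disorder.

STEP 3. *The averaged estimate.* Condition on the variables of levels less than $j$. By Markov's inequality, we may assume that $\mathcal G^c$ remains negligible. Let $p$ be the conditional mean of $Q(u,t)$. We claim that

$$p\lesssim e^{-n(\lambda+\delta)}\tag{17}$$

for a constant $\delta>0$ independent of the window. If $\lambda\le\gamma/2$, this follows from the probability of seeing a bad node. So assume $\lambda>\gamma/2$.

Run $\lceil e^{n(\lambda+\delta)}\rceil$ independent trials, each with its own disorder on levels $j,\dots,k$. Stop a trial at the end of the stage, when it is killed, or when $\ell(F_j)$ exceeds $K_1$. If with probability at least $1/2$ no trial lasts $e^{n\tau}$, then one trial does so with probability at most $e^{-n(\lambda+\delta)}$.

Put $y(v)=e^{bn\xi(v)^+}$ on level $j$. On deeper levels put

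$$y(v)=e^{bn\xi(v)^+}\big(1+y(v^-)/N\big),$$

where $v^-$ is the parent. By (12), $\ell(F_v)\lesssim y(v)$. The points visited on $F_v$ therefore lie in $\lesssim y(v)\wedge N$ children. By Lemma 4.1(a), for $i>j$,

$$\#\{\text{seen nodes of level }i\}\lesssim\sum_{v\text{ seen, level }i-1}y(v)\wedge N.\tag{18}$$

Put $\theta_i=e_i/(a_ib)\in(0,1]$, with $\theta_i=1$ if $b=0$. Let $Y_i$ be the sum of $y(v)^{\theta_i}$ over the seen nodes of level $i$ in all trials. From (6),

$$\theta_i\lambda_{i+1}=I_i(e_i)+\theta_i\lambda_i+(1-\theta_i)I_i(e_i).\tag{19}$$

Reveal values from the top level down. A new node of level $i$ has $\mathbf Ee^{\theta_ibn\xi^+}\le2e^{nI_i(e_i)}$. So by (18), the sum of the conditional means of the terms of $Y_i$ is

$$\lesssim e^{nI_i(e_i)}\sum_{v\text{ seen, level }i-1}\min\big\{y(v),\,N^{1-\theta_i}y(v)^{\theta_i}\big\}.\tag{20}$$

For any deterministic $\Gamma$, the probability that this sum of conditional means is at most $\Gamma$ while $Y_i>n\Gamma$ is at most $1/n$. This is Markov's inequality after stopping.

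We deduce that, with probability $1-o(1)$,

$$Y_{i-1}\lesssim\chi e^{n\theta_{i-1}\lambda_i}\quad\Longrightarrow\quad Y_i\lesssim\chi e^{n\theta_i\lambda_{i+1}},\tag{21}$$

provided that either $\chi=e^{-\delta n}$, or $\chi=e^{\delta n}$ and all the $\theta_l$ equal one. There are two possibilities.

- If $I_i(e_i)<s$, then $\theta_i=1$ or $I_i(e_i)=\lambda_i$. In both cases (19) equals $I_i(e_i)+\lambda_i$. Bound the sum in (20) by $\sum y(v)\le Y_{i-1}^{1/\theta_{i-1}}$.
- If $I_i(e_i)=s$, then $\theta_i=\beta_i^*/b\ge\theta_{i-1}$. Bound the sum by $N^{1-\theta_i}Y_{i-1}^{\theta_i/\theta_{i-1}}$, and use (19).

*First case:* $\lambda\le I_j(e_j)+\gamma/4$. Define $e'\ge0$ by $I_j(e')=I_j(e_j)-\gamma/4$. Among $K_1$ independent nodes, the probability that one has value above $e'$ and one is bad is

$$\lesssim e^{-n(I_j(e')+\gamma)}\le e^{-n(\lambda+\gamma/2)}.$$

This covers the case where the two nodes coincide, since $I_j(z_j+\varepsilon)\ge I_j(e')+\gamma$.

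We may therefore also stop each trial when it sees a level $j$ value above $e'$, and leave that node out of $Y_j$. Now

$$\mathbf E\big[e^{\theta_jbn\xi^+};\,\xi\le e'\big]\lesssim e^{n(I_j(e_j)-I_j(e_j-e'))}.$$

The quantity $I_j(e_j-e')$ is bounded below uniformly in the window. Take $2\delta$ below this bound. Then $Y_j\lesssim e^{n(\theta_j\lambda_{j+1}-\delta)}$ with probability $1-o(1)$. By (21), the total duration of all trials is $\lesssim Y_k^{1/\theta_k}\lesssim e^{n(\tau-\delta)}$. This proves (17).

*Second case:* $\lambda>I_j(e_j)+\gamma/4$. By (16), all the $\theta_l$ equal one and $\tau\ge d_jb^2+\gamma/4$. With probability $1-o(1)$ we have $Y_j\lesssim e^{n(\lambda_{j+1}+\delta)}$. By (21) and (18), the trials then see $\lesssim e^{n(\lambda_h+\delta)}$ nodes of each level $h\ge j$.

By Lemma 4.4(c), each newly seen node has lifetime at least $e^{n(\tau-\delta)}$ with probability at most $e^{-n(\lambda_h+2\delta)}$. So with probability $1-o(1)$ none has. By (13), every trial then lasts $\lesssim e^{n(\tau-\delta)}$. This again proves (17).

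STEP 4. *The estimate for a fixed disorder.* Run $r=n^2$ walkers one after another in the same disorder. Reveal the whole subtree of each level $j$ node that they see. Each walker can be coupled with a walker in fresh disorder until it sees one of the at most $rK_1$ nodes already revealed.

The law of a walker in fresh disorder is invariant under translations of block $j$. It therefore sees any given node of level $j$ with probability at most $K_1/N$. Hence the conditional mean of $Q(u,t)^r$ is at most $(p+rK_1^2/N)^r$. Except with probability $2^{-n^2}$,

$$Q(u,t)\le2(p+rK_1^2/N)\lesssim e^{-n(\lambda+\delta)}+e^{-ns}.\tag{22}$$

The set of times $t$ at which (22) fails for some $u$ has expected Lebesgue measure at most $T2^{n+1-n^2}$. Rings occur at total rate at most $k$, so we may discard this set.

Finally, apply the Markov property at each renewal and use Lemma 4.6. Apart from the events discarded, the probability that $\sigma_j$ lies in the window and a bad node is visited afterward is

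$$\lesssim e^{n\lambda}\big(e^{-n(\lambda+\delta)}+e^{-ns}\big)\le e^{-\delta n}+e^{-\delta_0n}.$$

Summing over the windows completes the induction. □

PROOF OF THEOREM 6.1. By Proposition 5.1, we may take a staircase. By (1), the levels with $c<c_j$ form an initial segment $1,\dots,J$. By Lemma 3.1, Proposition 6.2 applies with $z_j=a_j\bar\beta_j$. This deals with the levels up to $J$.

For $l>J$ we have $\bar\beta_l=\beta_l^*$, and convexity gives $\xi_l-a_l\beta_l^*\le(I_l(\xi_l)-s)/\beta_l^*$. The weights $1/\beta_l^*$ decrease. Summation by parts and (15) give

$$\sum_{J<l\le i}(\xi_l-a_l\beta_l^*)\le\gamma/\beta^*_{J+1}.$$

Since $\gamma$ is arbitrary, the theorem follows. □

**7. Optimality of the exponential schedule.**

THEOREM 7.1. *Assume (1), and use the schedule (4). Then $D(X_T)\to D^*(c)$ in probability. Moreover, for each fixed $b>0$, at the time when $\beta(t)=b$,*

$$\xi_j(X_t)\to a_j\min\{b,\bar\beta_j\}\quad\text{in probability},\qquad 1\le j\le k.$$

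Thus each level follows its equilibrium depth up to $\bar\beta_j$, and keeps that depth afterward. Before freezing, a deviation would produce too much entropy. After freezing, Theorem 6.1 excludes a gain, and the entropy balance excludes a loss.

PROOF. Fix a constant $B_0>\bar\beta_k$, and index time by $b\in[1/n,B_0]$. Let $\mu$ be the law of the chain given the disorder. Put $\bar e_l=a_l\min\{b,\bar\beta_l\}$ and

$$\Delta_i=\mathbf E\sum_{l\le i}(\bar e_l-\xi_l),\qquad V=\mathbf E\sum_lI_l(\xi_l-\bar e_l),\qquad W(b)=\int_{1/n}^b\Delta_k .$$

All moments of $\max_v|\xi(v)|$ are bounded in $n$. So Theorem 6.1 gives $\Delta_i\ge-o(1)$, uniformly for $b\ge\bar\beta_i$.

*The entropy balance.* For the Shannon entropy $\operatorname{Ent}$, the forward equation gives

$$\frac d{dt}\big(\operatorname{Ent}\mu+\beta n\,\mu(D)\big)\ge\dot\beta n\,\mu(D)+4\,\mathcal E\big(\sqrt{\mu/w}\big).\tag{23}$$

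On the other hand, $\mathbf E\sum_x\exp\big((n-1)\sum_lI_l(\xi_l(x))\big)=2^nn^{k/2}$. The variational formula for entropy therefore yields

$$n^{-1}\mathbf E\operatorname{Ent}\mu\le\ln2-\mathbf E\sum_lI_l(\xi_l)+o(1).$$

Integrate (23), and use $\int_0^b\bar e_l=b\bar e_l-I_l(\bar e_l)$. We obtain

$$W\ge\sum_l(b-\bar\beta_l)^+\,\mathbf E(\bar e_l-\xi_l)+V-o(1).$$

Put $\bar\beta_0=0$, $\bar\beta_{k+1}=B_0$ and $\Delta_0=0$. Summation by parts gives

$$W\ge(b-\bar\beta_i)\Delta_i+V-o(1)\ge V-o(1),\qquad\bar\beta_i\le b\le\bar\beta_{i+1}.\tag{24}$$

*The levels which are not frozen.* Let $j=i+1\le k$ and $b\le b_0<\bar\beta_j$. Choose $\eta$ small enough for Lemma 4.4(a), with $d_jb_0^2+b_0\eta<c$ and $I_l(a_lb_0+\eta)<s$ for $l\ge j$. For $0<\eta'<\eta$, let

$$S=\Big\{\eta'\le\max_{l\ge j}|\xi_l-a_lb|\le\eta\Big\}.$$

By (G3), $w(S\cap[u])/M_u\lesssim e^{n(A_jb^2-\eta'^2)/2}$ for every $u$ of level $j-1$. Sum (9) over these nodes. Then use (10) with $\tau=d_jb^2$, for which $\lambda_j=a_jb^2/2$. With $g=\sqrt{\mu/w}$, we get

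$$\mu(S)\lesssim e^{-n\eta'^2/2}+e^{n(d_jb^2+b\eta)}\,\mathcal E\big(\sqrt{\mu/w}\big).$$

On $\mathcal G$, (23) bounds the time integral of the last Dirichlet form, up to $b=B_0$, by $n^2$. For the schedule (4), $db/dt\le2B_0(\ln n)/T$. Hence $\int^{b_0}\mathbf E\mu(S)\,db\to0$.

Deviations larger than $\eta$ have first moment at most $CV$, with $C$ depending only on $\eta$ and $k$. Letting $\eta'\to0$, we find

$$\Delta_k\le\Delta_i+CV+o(1)\quad\text{on }[\bar\beta_i,b_0],\tag{25}$$

where the error tends to zero in $L^1(db)$. For $i=k$, (25) is trivial.

*The differential inequality.* The functions $W$ are uniformly Lipschitz. Let $W_\infty\ge0$ be a subsequential limit. We have $W_\infty(0)=0$. Suppose that $W_\infty(\bar\beta_i)=0$.

Since $|\Delta_k|\le\sqrt{2V}$, (24) gives $W_\infty'\le\sqrt{2W_\infty}$. Hence $W_\infty\le(b-\bar\beta_i)^2/2$ for $b\ge\bar\beta_i$. On $(\bar\beta_i,b_0]$, (24) and (25) also give

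$$W_\infty'\le\frac{W_\infty}{b-\bar\beta_i}+CW_\infty .$$

So $e^{-Cb}W_\infty/(b-\bar\beta_i)$ is nonincreasing. It is nonnegative and tends to $0$ at $\bar\beta_i$, so it vanishes. Let $b_0\uparrow\bar\beta_{i+1}$ and use induction on $i$. We conclude that $W_\infty=0$ on $[0,B_0]$. By (24), $V\to0$, which is the second assertion.

By Lemma 4.7(a), with probability tending to one the rest of the run loses at most $(c+1)/B_0$ in depth. Since $B_0$ is arbitrary, this and Theorem 6.1 prove the first assertion. □

**8. Constant temperatures and schedules independent of the horizon.** On a fixed landscape, an optimal schedule must in general be tuned to the horizon [4]. Here a failure to cool, or to tune, costs an amount of energy proportional to $n$.

THEOREM 8.1. *Assume (1) and $k\ge2$. All bounds below hold with probability tending to one.*

(a) *If $c<c_1$, there is $\eta>0$ such that $D(X_T)\le D^*(c)-\eta$ for every constant inverse temperature $b=b(n)$.*

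(b) *If $c<2s$, then $D(X_T)\le\sqrt{2c}+o(1)$ for every constant inverse temperature.*

(c) *If $c<c'<\min\{2s,\,cd_1/d_k\}$, there is $\eta>0$ with the following property. Every nondecreasing admissible schedule falls short of the optimal depth by at least $\eta$ at one of the two times $e^{cn}$ and $e^{c'n}$.*

PROOF. We may pass to subsequences.

(a) Choose $b_1$ with $\bar\beta_1<b_1<\min\{\beta_1^*,D^*(c)\}$. If $b\le b_1$, apply Proposition 6.2 with $J=k$ and $z_j=a_jb_1$. It gives $D\le b_1+o(1)$.

If $b\ge b_1$, Lemma 3.1 gives $e_1\le a_1\beta'$, where $\beta'>0$ solves $a_1b_1\beta'+A_2\beta'^2/2=c$. Then $\beta'<\bar\beta_1$. Repeat the proof of Theorem 6.1 with $z_1=a_1\beta'$.

(b) All levels satisfy $c<c_j$. So Proposition 6.2 bounds the depth by $\sum_je_j(b,c)+o(1)$. By (6) and the Cauchy–Schwarz inequality,

$$c\ge\sum_jI_j(e_j)\ge\tfrac12\Big(\sum_je_j\Big)^2 .$$

(c) Choose $b_1$ with $\sqrt{c'/d_1}<b_1<\sqrt{c/d_k}$. Apply Proposition 5.1 with a cut at $e^{cn}$. If $\beta(e^{cn})\le b_1$, then $e_k\le a_kb_1$ on all stages before the cut. Proposition 6.2 gives a loss on level $k$ at the first time.

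Otherwise all stages after the cut have $b\ge b_1$. As in (a), $e_1$ stays a fixed amount below $a_1\sqrt{c'/d_1}$ on them. On the stages before the cut, $e_1\le a_1\sqrt{c/d_1}$. Proposition 6.2 gives a loss on level $1$ at the second time. □

REMARK. For $c<2s$, formula (3) reads $D^*(c)=\kappa\sqrt{2c}$, with $\kappa=\sum_ja_j(a_j+A_j)^{-1/2}$. Comparison with an integral gives $2-2\sqrt{2a_1}\le\kappa\le2$. So for $c<s/2$, a constant temperature needs time at least $T^{\kappa^2-o(1)}$ to match the exponential schedule. When the variance is spread over many levels, so that $a_1$ is small, this is almost the *fourth power* of the annealing time.

**Conclusion.** For the GREM under (1), the finite time problem has an exact solution at the level of the energy per spin, at every exponential horizon. The difficulty $d_j$ of a level combines its own barriers with the time lost in the levels below it. One exponential schedule, which uses no knowledge of the variances, is optimal. Reheating with total variation $e^{o(n)}$ gains nothing.

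The results concern the final state under deterministic schedules. They do not cover the best state visited, or schedules which adapt to the disorder or to the path. The last condition in (1) was used only to make the levels with $c<c_j$ an initial segment, and we do not know whether (3) holds when that fails. Extending the formula to $p$-spin models would require a substitute for the independence of subtrees in Section 6.
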